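\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NNF}{{\tt NNF}}
\newcommand{\dNNF}{{\tt d-NNF}}
\newcommand{\sNNF}{{\tt s-NNF}}
\newcommand{\sdNNF}{{\tt sd-NNF}}
\newcommand{\DNNF}{{\tt DNNF}}
\newcommand{\dDNNF}{{\tt d-DNNF}}
\newcommand{\sDNNF}{{\tt s-DNNF}}
\newcommand{\sdDNNF}{{\tt sd-DNNF}}
\newcommand{\BDD}{{\tt BDD}}
\newcommand{\OBDD}{{\tt OBDD}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Odd}{\mathrm{Odd}}

\begin{document}

\title{Algebraic Model Counting without Decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algebraic model counting (AMC) is solved by compiling a theory into a circuit and evaluating it bottom-up in a semiring. Unless multiplication is severely restricted, the circuit is required to be decomposable. We show that this requirement can cost an exponential factor when the two labels of each variable sum to one, as in probabilistic inference. Some theories on $n$ variables need \DNNF\ size $2^{\Omega(n)}$, but have binary decision diagrams with repeated tests, of size $O(n^2)$, on which unmodified evaluation is sound for every commutative semiring and every such labeling. The construction also gives a characterization for theories padded with variable copies and a parity disjunct. Some polynomial padding has small sound diagrams if and only if the original count has a small algebraic branching program, subtraction allowed, with a short certificate of agreement with a small diagram on Boolean inputs. Without padding, we obtain sound deterministic circuits of polynomial size for the existence of a loop in any network of binary switches, a theory that can also need \DNNF\ size $2^{\Omega(n)}$.
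\end{abstract}

\section{Introduction}\label{sec:intro}

Much of exact probabilistic inference rests on one procedure: compile a propositional theory into negation normal form (\NNF), put probabilities on the literals, add at disjunctions and multiply at conjunctions. \citet{Kimmig12} extend this procedure to commutative semirings. They sort the resulting AMC tasks into eight groups and name a sound class of circuits for each. All classes for general multiplication are decomposable, that is, the children of a conjunction share no variables. \emph{Neutral} labels, for which the two labels of each variable sum to one, only remove the need for smoothing, a polynomial saving.

These conditions are sufficient for soundness. To choose a compilation target, one also wants to know whether some other circuit, run through the same procedure, could be just as sound and much smaller. We show that for neutral labels it can. The reason is that a subcircuit such as $v\wedge\neg v$ has no models but has a positive probabilistic value. Such subcircuits can repair the error caused by shared variables exactly, and can do work that otherwise takes subtraction.

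Our first contribution concerns binary decision diagrams (\BDD s) that may test a variable many times. For theories padded with variable copies and a parity disjunct, we characterize when there are small \BDD s that are sound for all neutral tasks. This happens exactly when the original count has a small algebraic branching program with a short certificate, however much cancellation the program uses. As an instance, we obtain sound \BDD s of size $O(n^2)$ for theories of \DNNF\ size $2^{\Omega(n)}$.

Our second contribution shows that the gap also occurs without padding. For every network of binary switches, the statement that the switch settings create a loop has a deterministic \NNF\ of polynomial size that is sound for all neutral tasks. For some networks, every \DNNF\ has size $2^{\Omega(n)}$. Both lower bounds are the largest possible up to the constant in the exponent.

Our third contribution follows from either separation together with two simple observations. It settles which entries of the classification of \citet{Kimmig12} are optimal up to a polynomial: six are, and the entries \dDNNF\ and \DNNF\ are not.

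Section~\ref{sec:exact} identifies the circuits that are sound for all neutral tasks and reviews related work. Section~\ref{sec:main} gives the constructions, the lower bounds and the limits of the method. Section~\ref{sec:fw} concludes.

\section{Exact Circuits}\label{sec:exact}

We use the terminology of \citet{Darwiche02}. An \NNF\ is a rooted acyclic graph of disjunctions and conjunctions over literals, $\top$ and $\bot$. Its size is its number of edges, and parallel edges are allowed. It is \emph{decomposable} (\texttt{D}) if the children of each conjunction share no variables, \emph{deterministic} (\texttt{d}) if the children of each disjunction are pairwise inconsistent, and \emph{smooth} (\texttt{s}) if the children of each disjunction mention the same variables. A \BDD\ is a \dNNF\ built from $\top$, $\bot$ and tests $(v\wedge N_1)\vee(\neg v\wedge N_0)$. Unlike in an \OBDD, tests may be repeated and may come in any order.

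\begin{definition}[AMC, Soundness, Neutrality; \citealp{Kimmig12}]
A \emph{task} consists of a commutative semiring $(\mathcal A,\oplus,\otimes,e^\oplus,e^\otimes)$ and a labeling $\alpha$ of the literals of $v_1,\dots,v_n$ with elements of $\mathcal A$. The algebraic model count of a theory $T$ with models $\mathcal M(T)$ is
\[
\mathbf A(T)=\bigoplus_{I\in\mathcal M(T)}\ \bigotimes_{l\in I}\alpha(l).
\]
An \NNF\ representing $T$ is \emph{sound} for the task if it evaluates to $\mathbf A(T)$ when $\vee,\wedge,\bot,\top,l$ are read as $\oplus,\otimes,e^\oplus,e^\otimes,\alpha(l)$. The task is \emph{neutral} if $\alpha(v_i)\oplus\alpha(\neg v_i)=e^\otimes$ for all $i$.
\end{definition}

The main neutral task is probabilistic inference, \textbf{PROB}. Consider for instance
\[
\bigl(v_1\vee(\neg v_1\wedge v_2)\bigr)\wedge\bigl(v_1\vee(\neg v_1\wedge v_3)\bigr)
\]
with probabilities $0.6$, $0.3$ and $0.5$. The circuit evaluates to $0.576$, whereas the correct value is $0.66$. Adding the unsatisfiable disjunct $v_1\wedge\neg v_1\wedge\neg v_2\wedge\neg v_3$ supplies the missing $0.084$. The same disjunct repairs the circuit for all other probabilities as well.

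The \emph{network polynomial} $W_T(a,\bar a)$ is the count of $T$ with indeterminate labels $\alpha(v_i)=a_i$ and $\alpha(\neg v_i)=\bar a_i$. It is linear in each pair $(a_i,\bar a_i)$. Throughout, $q_i=1-p_i$, and $P_T=W_T(p,q)$ is the probability of $T$. It is the unique multilinear polynomial that agrees with $T$ on $\{0,1\}^n$.

\begin{definition}[Exact Circuit]
Let $[N]\in\mathbb Z[p_1,\dots,p_n]$ be the value of an \NNF\ $N$ under the labels $p_i$ and $q_i$. We call $N$ \emph{exact} for $T$ if $[N]=P_T$.
\end{definition}

An exact circuit represents $T$, since at a Boolean point $[N]$ is nonzero precisely if $N$ is true.

\begin{theorem}[Neutral Evaluation]\label{th:exact}
An \NNF\ representing $T$ is exact iff it is sound for all labelings of \textbf{PROB} iff it is sound for all neutral tasks.
\end{theorem}
\begin{proof}
\textbf{PROB} is neutral, and a polynomial is determined by its values on $[0,1]^n$. It remains to show that an exact $N$ is sound for every neutral task. Let $U\in\mathbb N[a,\bar a]$ be the value of $N$ under indeterminate labels. Multiply each monomial of $U$ and of $W_T$ by powers of the sums $a_i+\bar a_i$, so that both polynomials become homogeneous of one common degree in every pair. This does not change their values in a neutral task. The new polynomials agree at real points with $a_i+\bar a_i=1$, and by homogeneity at all positive points. They therefore have the same coefficients.
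\end{proof}

Table~\ref{tab} shows the classification of \citet{Kimmig12}. Its right half assumes that $\otimes$ is idempotent and $\alpha(v)\otimes\alpha(\neg v)=e^\oplus$. We call an entry \emph{optimal} if every \NNF\ of size $s$ that is sound for all tasks of the group has an equivalent in the listed class of size polynomial in $s$ and $n$.

\begin{table}[t]
\centering
\begin{tabular}{c||c|c||c|c}
& \multicolumn{2}{c||}{general $\otimes$} & \multicolumn{2}{c}{restricted $\otimes$}\\
& neutral & non-neutral & neutral & non-neutral\\\hline\hline
idempotent $\oplus$ & \DNNF & \sDNNF & \NNF & \sNNF\\
& gap $2^{\Omega(n)}$ & optimal & optimal & optimal\\\hline
non-idempotent $\oplus$ & \dDNNF & \sdDNNF & \dNNF & \sdNNF\\
& gap $2^{\Omega(n)}$ & optimal & optimal & optimal
\end{tabular}
\caption{The circuit classes for AMC, compared with the smallest circuits that are sound for the same group of tasks (Theorems~\ref{th:six}, \ref{th:sep}, \ref{th:loop} and~\ref{th:lower}).}
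\label{tab}
\end{table}

\begin{theorem}[Optimal Entries]\label{th:six}
The entries \sdDNNF, \sDNNF, \NNF, \sNNF, \dNNF\ and \sdNNF\ are optimal.
\end{theorem}
\begin{proof}
For the first two, use indeterminate labels in the semiring of polynomials with natural and with Boolean coefficients, respectively. We may assume that $T$ is satisfiable. Delete the nodes of value zero and those that become unreachable. As nothing cancels, each remaining node $g$ has a monomial $\mu$ such that $\mu$ times the value of $g$ is coefficientwise at most $W_T$. Every monomial of $g$ thus has coefficient one and consists of exactly one literal for each variable outside $\mu$. Every literal below $g$ occurs in one of these monomials. Hence the circuit is smooth and decomposable, and the monomials of a node are its models. Over $\mathbb N$, coefficient one also gives determinism.

For the other four, any \NNF\ has an equivalent \sdNNF\ of polynomial size: compute every node together with its negation, write $g\vee h$ as $g\vee(\neg g\wedge h)$, and smooth.
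\end{proof}

The first half of this proof is a standard argument; see \citet{Martens14} for sum-product networks. Weak decomposability, a known relaxation, also gains nothing once smoothness is imposed \citep{deColnet21}. With idempotent addition and absorption, repeated variables are known to be useful, as in shortest path algorithms and provenance circuits \citep{Deutch14,Jukna22}. That mechanism is not available in \textbf{PROB}, where every surplus term changes the result.

For \textbf{PROB}, the known gains over decomposable circuits use additional operations. Subtraction can save an exponential factor \citep{Valiant80}, and general arithmetic circuits for $P_T$ are studied by \citet{Broadrick24,Broadrick25}. Closest to our results, \citet{Arenas26} give a \dDNNF\ of linear size whose negation has \DNNF\ size $2^{\Omega(n)}$. Evaluating that negation takes a subtraction, which a semiring need not have. Our circuits use no subtraction, division or numerical weights. We know of no earlier class of \NNF s that is sound for \textbf{PROB} and is proved to be superpolynomially smaller than \dDNNF.

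Expressions with nonnegative coefficients in $p_i$ and $1-p_i$ are classical in certificates of positivity \citep{Handelman88} and in Bernoulli factories \citep{Keane94}. We use two further ideas from the literature: extracting fair bits from pairs of biased ones \citep{Neumann51}, and absorbing a small signed computation into a monotone one \citep{Hrubes20}.

\section{AMC using Non-Decomposable Circuits}\label{sec:main}

Size bounds refer to families indexed by the number $n$ of variables. For a \BDD\ $B$, the value $[B]$ is the probability of acceptance when every test of $v_i$ is answered by a \emph{fresh} coin of bias $p_i$. All probabilities of runs below have this meaning. Running two diagrams one after the other multiplies their values.

\begin{definition}[Short Polynomial]
An \emph{algebraic branching program} (ABP) is an acyclic graph with a source and a sink whose edges are labeled with $1$, $-1$ or variables. It computes the sum, over all source-sink paths, of the product of the labels. A polynomial is \emph{short} if it has an ABP of polynomial size. We write $A\equiv B$ if
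\[
A-B=\sum_{i=1}^n p_iq_iH_i\qquad\text{with short }H_1,\dots,H_n.
\]
\end{definition}

Short polynomials are closed under polynomially long sums and products, substitution, and extraction of the terms of a given degree in a set of variables. Determinants are short \citep{Mahajan97}. The polynomials $H_i$ certify that $A$ and $B$ agree on Boolean points, in the manner of the ideal proof system of \citet{Grochow18}.

We need two tools. The first is the law of total covariance, applied along a diagram with any number of sinks.

\begin{lemma}[Covariance]\label{lem:cov}
Let $Z$, $Z'$ and $Z''$ be the expectations of $\varphi$, $\varphi'$ and $\varphi\varphi'$, where $\varphi,\varphi'$ are functions of the sink reached by a decision diagram. For a test node $g$, let $v_{i(g)}$ be its variable, $g_0,g_1$ its children and $\pi_g$ the probability of reaching it. With subscripts denoting the starting node,
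\[
Z''-ZZ'=\sum_g p_{i(g)}q_{i(g)}\,\pi_g\,(Z_{g_1}-Z_{g_0})(Z'_{g_1}-Z'_{g_0}).
\]
In particular, $ZZ'\equiv0$ if $Z$ and $Z'$ are the probabilities of disjoint sets of sinks in a diagram of polynomial size.
\end{lemma}
\begin{proof}
The quantity $\Gamma_g=Z''_g-Z_gZ'_g$ vanishes at sinks. At a test of $v_i$ it equals $p_i\Gamma_{g_1}+q_i\Gamma_{g_0}+p_iq_i(Z_{g_1}-Z_{g_0})(Z'_{g_1}-Z'_{g_0})$. Unroll this recursion.
\end{proof}

\begin{definition}[Signed Program]
A \emph{signed program with $k$ bits} is a decision diagram with output $\gamma\in\{-1,0,1\}$ that, besides testing variables, reads auxiliary bits $\beta_1,\dots,\beta_k$ exactly once and in this order on every path. It \emph{generates} the polynomial $\sum_{\beta\in\{0,1\}^k}\mathbb E[\gamma\mid\beta]$.
\end{definition}

\begin{lemma}[Signed Simulation]\label{lem:sign}
Take an ABP with at most $k$ edges and replace its variables by values of \BDD s of size at most $s$. The resulting polynomial is generated by a signed program with $k$ bits and size $O(k^2s)$.
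\end{lemma}
\begin{proof}
Assign one bit to each edge, in topological order, and require unused bits to be zero. The program checks that the selected edges form a source-sink path, storing only the current endpoint and the product of the signs so far. For each selected edge labeled with a variable, it runs the corresponding \BDD. It outputs the sign if the check succeeds and all these runs accept, and $0$ otherwise.
\end{proof}

\subsection{\BDD\ Evaluation}\label{sec:bdd}

If a \BDD\ tests a variable twice, the outcomes $01$ and $10$ never occur on an actual assignment, and they have equal probability. A diagram can use them as fair bits without changing the theory it represents. We pad a theory so that whenever a correction is needed, there are enough such bits to run a signed program.

\begin{definition}[Padding]
For even $m\ge2$, the theory $T^{(m)}$ has a block $v_{i1},\dots,v_{im}$ for each variable $v_i$ of $T$. An assignment is a model if it makes an odd number of variables true, or if every block is constant and the values of the blocks satisfy $T$.
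\end{definition}

\begin{definition}[Certified Theory]
A family of theories $T$ is \emph{certified} if $W_T$ is short and $P_T\equiv[C]$ for some \BDD\ $C$ of polynomial size.
\end{definition}

The diagram $C$ only has to decide $T$ and need not be exact. The ABP for $W_T$ may use arbitrary cancellation.

Let $y_i=\prod_jp_{ij}$ and $\bar y_i=\prod_jq_{ij}$, and let $\Odd$ be the probability of odd parity. The two kinds of models are disjoint, so
\begin{equation}\label{eq:target}
P_{T^{(m)}}=\Odd+W_T(y,\bar y).
\end{equation}
Let $z_i$ be the probability that a reading of block $i$ has more than $m/2$ ones. Put $\bar z_i=1-z_i$, $s_i=y_i+\bar y_i$ and $S_i=s_1\cdots s_i$. Suppose that $P_T-[C]=\sum_ip_iq_iH_i$. Let $\Delta_i$ be the value of $W_T$ when its $j$th pair is $(z_j,\bar z_j)$ for $j<i$, is $(1,-1)$ for $j=i$, and is $(y_j,\bar y_j)$ for $j>i$. Define the \emph{corrections}
\[
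E_{i,1}=\Delta_i+z_iH_i(z)\prod_{j>i}s_j,\qquad
E_{i,0}=-\Delta_i+\bar z_iH_i(z)\prod_{j>i}s_j .
\]

\begin{lemma}[Correction]\label{lem:corr}
Let $m\ge2k+6$ be even, and let every $E_{i,e}$ be generated by a signed program with $k$ bits and size at most $s$. Then $T^{(m)}$ has an exact \BDD\ of size $O(m^2(|C|+ns))$.
\end{lemma}
\begin{proof}
Put $t_{i,1}=y_i\bar z_i$ and $t_{i,0}=\bar y_iz_i$. Then
\[
(y_i,\bar y_i)=s_i\,(z_i,\bar z_i)+(t_{i,1}-t_{i,0})\,(1,-1).
\]
Replacing the pairs one at a time gives
\[
W_T(y,\bar y)=S_nP_T(z)+\sum_iS_{i-1}(t_{i,1}-t_{i,0})\Delta_i .
\]
We substitute $P_T(z)=[C](z)+\sum_iz_i\bar z_iH_i(z)$ and use $s_iz_i\bar z_i=t_{i,1}z_i+t_{i,0}\bar z_i$ to obtain
\begin{equation}\label{eq:corr}
W_T(y,\bar y)=S_n\,[C](z)+\sum_{i=1}^n\ \sum_{e\in\{0,1\}}S_{i-1}\,t_{i,e}\,E_{i,e}.
\end{equation}

\emph{Default rule.} Read the blocks in order. Accept if the parity is odd. Reject if it is even and some block was not constant. If all blocks were constant, run $C$, answering a test of $v_i$ with true iff a fresh reading of block $i$ has more than $m/2$ ones. This rule accepts with probability $\Odd+S_n[C](z)$.

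\emph{Special readings.} As long as all earlier blocks were constant, test each variable of the current block $i$ twice in succession. This gives strings $x,x'\in\{0,1\}^m$, of which the default rule uses only $x$. Let $D$ be the set of positions where they differ. Call $(x,x')$ \emph{special with data} $(e,\beta,\tau)\in\{0,1\}\times\{0,1\}^k\times\{0,1\}$ if
\begin{itemize}
\item $|D|\ge m/2+1-e$, and both strings equal $e$ outside $D$, and
\item on $D$, the string $x$ reads $e,\beta_1,\dots,\beta_k,\tau,1-e,\dots,1-e$.
\end{itemize}
As $|D|\ge k+3$, such an $x$ is not constant. A special pair determines its data. Conversely, for given data there is one special pair for each admissible $D$. Its probability is $\prod_{j\in D}p_{ij}q_{ij}$ times $\prod_{j\notin D}p_{ij}^2$ if $e=1$, and times $\prod_{j\notin D}q_{ij}^2$ if $e=0$. The sum over $D$ is exactly $t_{i,e}$.

\emph{Exception.} When the first disagreement of a block reveals $e$, start the signed program for $E_{i,e}$. Give it the values of $x$ at the next $k$ disagreements as its auxiliary bits, pausing it whenever it needs the next one. If the pair turns out not to be special, discard this run and continue with the default rule. If it is special, stop, and accept iff $\gamma=1$, or $\gamma=0$ and $\tau=1$.

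Fix $i$, $e$ and $\beta$. For each value of $\tau$, the exception occurs with probability $S_{i-1}t_{i,e}$. The two values give opposite parities, so the default rule would have accepted these two events with total probability $S_{i-1}t_{i,e}$. The variable tests of the signed program are independent of $(x,x')$, so the exception accepts them with total probability
\[
S_{i-1}t_{i,e}\bigl(2\Pr[\gamma=1\mid\beta]+\Pr[\gamma=0\mid\beta]\bigr)
=S_{i-1}t_{i,e}\bigl(1+\mathbb E[\gamma\mid\beta]\bigr).
\]
Summed over $\beta$, the change is $S_{i-1}t_{i,e}E_{i,e}$. By \eqref{eq:target} and \eqref{eq:corr}, the diagram is exact.

While reading the blocks, it stores $i$, the position in the block, the number of disagreements, one node of a signed program and a constant number of flags. This takes $O(nm^2s)$ nodes. The simulation of $C$ takes $O(m^2|C|)$.
\end{proof}

\begin{theorem}[\BDD\ Characterization]\label{th:char}
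A family of theories $T$ is certified iff, for some polynomially bounded even $m$, the theories $T^{(m)}$ have exact \BDD s of polynomial size.
\end{theorem}
\begin{proof}
Let $T$ be certified. As polynomials in formal variables $y,\bar y,z$, the corrections are short and do not depend on $m$. Let $k$ bound the sizes of their ABPs, put $m=2k+6$, and apply Lemmas~\ref{lem:sign} and~\ref{lem:corr}.

Conversely, let $B$ be a small exact \BDD\ for $T^{(m)}$. Then $X=[B]-\Odd$ is short, and by \eqref{eq:target},
\[
W_T\Bigl(\bigl(\textstyle\prod_ja_{ij}\bigr)_i,\bigl(\prod_j\bar a_{ij}\bigr)_i\Bigr)
=X\Bigl(\bigl(\tfrac{a_{ij}}{a_{ij}+\bar a_{ij}}\bigr)_{ij}\Bigr)\prod_{i,j}(a_{ij}+\bar a_{ij}).
\]
We remove the divisions as in \citet{Strassen73} and \citet{Broadrick24}. Write $a_{ij}+\bar a_{ij}=1-c_{ij}$, replace $1/(1-c_{ij})$ by $\sum_{l\le nm}c_{ij}^l$, and keep the terms of degree at most $nm$ in $(a,c)$. The left-hand side is therefore short. Setting $a_{ij}=\bar a_{ij}=1$ for $j>1$ shows that $W_T$ is short.

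Let $C$ be $B$ with every $v_{ij}$ renamed to $v_i$. Then
\[
[C]=\sum_io_i\prod_{j<i}(1-2o_j)+W_T(p^m,q^m),\qquad o_i=\sum_{l\text{ odd}}\binom ml p_i^lq_i^{m-l},
\]
with powers taken coordinatewise. Since $m$ is even, $o_i\equiv0$. Also $p_i^m\equiv p_i$ and $q_i^m\equiv q_i$. Replacing the pairs of $W_T$ one at a time gives $[C]\equiv P_T$.
\end{proof}

For the separation we use the following result of \citet[Theorem~1.1 and Section~5]{Arenas26}. Take a 3-regular graph with a proper 3-coloring of its edges and one variable per vertex. Let $\nu_c$ indicate that no edge of color $c$ has two true endpoints. For an infinite family of such graphs, the theory $\nu_1=\nu_2=\nu_3$ has \DNNF\ size $2^{\Omega(n)}$. We show that this theory needs only blocks of constant length.

\begin{theorem}[\BDD\ Separation]\label{th:sep}
For infinitely many $n$, some theory on $n$ variables has an exact \BDD\ of size $O(n^2)$, while all its \DNNF s have size $2^{\Omega(n)}$.
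\end{theorem}
\begin{proof}
Let $T$ be the theory above. Its indicator is $1-\sum_c\nu_c+\sum_{c<d}\nu_c\nu_d$. As \citet{Arenas26} observe, the edges of two colors form disjoint cycles. The pair $(\nu_c,\nu_d)$ is therefore computed by an ordered diagram of constant width that tests every variable once. So $W_T$ is a signed sum of seven network polynomials of such \OBDD s.

Let $C$ compute $\nu_1,\nu_2,\nu_3$ in three separate read-once passes and compare them. Then $|C|=O(n)$, and $P_T-[C]$ is the sum of the three covariances of the pairs $(\nu_c,\nu_d)$. By Lemma~\ref{lem:cov}, each $H_i$ is a signed sum of $O(1)$ values of \BDD s of size $O(n)$.

Likewise, $\Delta_i$ is a signed sum of fourteen \BDD\ values. In each of the seven \OBDD s, fix $v_i$ to true or to false. Answer a test of $v_j$ by the majority of block $j$ if $j<i$. If $j>i$, answer it by the common value of the block, and reject if there is none.

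Each correction is thus a signed sum of at most $2^k$ values of \BDD s of size $O(m^2n)$, where $k$ depends on neither $n$ nor $m$. A signed program uses $k$ bits to select the summand. Lemma~\ref{lem:corr} with the constant $m=2k+6$ gives an exact \BDD\ of size $O(n^2)$ for $T^{(m)}$, a theory on $O(n)$ variables.

Now take a \DNNF\ of size $s$ for $T^{(m)}$. Make it binary and smooth, with all variables below the root. Split each node into two, for its models of even and of odd parity. The even copy of the root states that all blocks are constant and satisfy $T$. Replacing the literals of $v_{ij}$, $j>1$, by $\top$ forgets these variables and leaves a \DNNF\ for $T$ of size $O(sn)$. Hence $s=2^{\Omega(n)}$.
\end{proof}

\subsection{\dNNF\ Evaluation without Padding}\label{sec:loop}

We next consider the probability that independent routing decisions create a forwarding loop.

\begin{definition}[Loop Theory]
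A \emph{switch network} has nodes $1,\dots,n$ and an exit. Each node $i$ has two outgoing arcs, each to a node or to the exit, and $v_i$ selects one of them. The \emph{loop theory} states that the selected arcs contain a directed cycle.
\end{definition}

\begin{theorem}[Loop Evaluation]\label{th:loop}
The loop theory of every switch network has an exact \dNNF\ of size polynomial in $n$.
\end{theorem}

We start from the classical factorization of a determinant into escape probabilities of random walks, familiar from the analysis of the algorithm of \citet{Wilson96}. Truncating the walks after exponentially many steps gives a small circuit with a small error. We then remove this error exactly, using unsatisfiable subcircuits.

\begin{proof}
\emph{Three kinds of polynomials.} Call a polynomial \emph{plain} if it is the value of a \dNNF\ of polynomial size, and \emph{null} if this \dNNF\ is unsatisfiable. Call it \emph{positive} if it is computed by a branching program of polynomial size whose edge labels are plain polynomials. We use the following rules.
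\begin{enumerate}
\item Positive polynomials are closed under polynomially long sums and products. They include the plain polynomials and the natural numbers of polynomial bit length.
\item A sum of null polynomials is null, and a plain plus a null polynomial is plain, because unsatisfiable disjuncts preserve determinism.
\item A null times a positive polynomial is null. To see this, place the null circuit at the source of the program and evaluate forwards. All new nodes are unsatisfiable.
\item If $H$ has an ABP with at most $k$ edges, $k$ polynomial in $n$, then $2^k\pm H$ is positive. Indeed, in the signed program of Lemma~\ref{lem:sign}, label the branches of variable tests with $p_i,q_i$ and those of auxiliary bits with $1$, and weight output $\gamma$ by $1\pm\gamma$.
\end{enumerate}
Let $K=2^\kappa\ge n$, where $\kappa$ is polynomial in $n$ and will be fixed last. Below, $M$ is a power of two of polynomial bit length that is large enough for all uses of rule~4. The polynomials to which we apply that rule do not involve $K$, so \emph{$M$ does not depend on $K$}.

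\medskip\noindent\emph{Step 1: splitting the constant one.} Define
\begin{align*}
u_0&=\prod_i(p_i^2+q_i^2), & u_{j+1}&=u_j^2,\\
\eta_0&=\sum_ip_iq_i\prod_{i'<i}(p_{i'}^2+q_{i'}^2), & \eta_{j+1}&=\eta_j(u_j+2^j\eta_j).
\end{align*}
Telescoping gives $u_0+2\eta_0=1$, and squaring gives $u_j+2^{j+1}\eta_j=1$ for all $j$. In particular, $\eta_0$ does not depend on the order of the variables. Putting $v_i$ first shows that $\eta_0-p_iq_i$ is null. The differences $\delta_j=\eta_j-u_j\eta_0$ satisfy $\delta_0=2\eta_0^2$ and $\delta_{j+1}=u_j\delta_j+2^j\eta_j^2$. Each round of these recursions adds $O(\kappa)$ nodes to one shared circuit. For $u=u_\kappa$ and $\eta=\eta_\kappa$ we obtain
\begin{equation}\label{eq:one}
u+2K\eta=1,\qquad u\text{ is plain},\qquad \eta\text{ and }\eta-u\eta_0\text{ are null}.
\end{equation}

\medskip\noindent\emph{Step 2: truncated walks.} Let $G$ be the $n\times n$ matrix of transition probabilities between the nodes. Row $i$ is affine in $p_i$ and involves no other variable, so $\det(I-G)$ is multilinear. At a Boolean point, $G$ is nilpotent if there is no cycle and has eigenvalue $1$ otherwise. Hence $P_T=1-\det(I-G)$.

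For a node $w$, write the leading $w\times w$ submatrix as
\[
G_w=\begin{pmatrix}Q&c\\ b&G_{ww}\end{pmatrix},\qquad h_j=Q^jc,
\]
where the dependence of $Q,b,c,h_j$ on $w$ is left implicit. Put $r_{w,1}=G_{ww}$ and $r_{w,l}=bh_{l-2}$ for $l\ge2$. This is the probability that a walk from $w$ first returns after $l$ steps and visits only smaller nodes in between. Let $D_w(t)=\det(I-tG_w)=\sum_l\chi_{w,l}t^l$, with $D_0=1$. The coefficients $\chi_{w,l}$ are short. The Schur complement formula gives, in formal power series,
\begin{equation}\label{eq:schur}
\begin{split}
D_w(t)&=D_{w-1}(t)(1-tG_{ww})-t^2\,b\adj(I-tQ)\,c\\
&=D_{w-1}(t)\Bigl(1-\sum_{l\ge1}r_{w,l}t^l\Bigr).
\end{split}
\end{equation}
Let $L=n+2K$ and
\[
\rho_w=\sum_{l=1}^{L+1}r_{w,l},\qquad R_w=\prod_{w'>w}(1-\rho_{w'}),\qquad \Phi=1-R_0=\sum_w\rho_wR_w .
\]
From \eqref{eq:schur} and $D_{w-1}(1)\sum_{j<L}Q^j=\adj(I-Q)(I-Q^L)$ we get
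\[
D_{w-1}(1)(1-\rho_w)-D_w(1)=b\adj(I-Q)\,Q^Lc .
\]
Multiplying by $R_w$ and summing over $w$ yields
\begin{equation}\label{eq:err}
P_T=\Phi+\sum_{1\le x<w\le n}R_wA_{w,x}Z_{w,x},
\end{equation}
where $A_{w,x}=(b\adj(I-Q)\,Q^n)_x$ and $Z_{w,x}=h_{2K}(x)$.

Extend $Q$ to a stochastic matrix $\hat Q$ by two absorbing states: \emph{hit}, which receives the arcs to $w$, and \emph{miss}, which receives the arcs to larger nodes and to the exit. In each row of $\hat Q$, the entries are values of \dNNF s of which exactly one is true under any assignment. Matrix multiplication preserves this property. By repeated squaring, the entries of any power $\hat Q^l$ with $l\le L$ are plain, and so are sums of entries within a row. The entry for $(x,\text{hit})$ is $\sum_{j<l}h_j(x)$.

Prefixing the first step from $w$ gives complementary \dNNF s for $\rho_w$ and $1-\rho_w$. Hence $R_w$, $1-R_w$ and $\Phi$ are plain. For $l\le n$, the difference $\Phi-r_{w,l}$ is positive, since it equals
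\[
(1-\rho_w)\Bigl(1-\prod_{w'\ne w}(1-\rho_{w'})\Bigr)+\sum_{j<l}r_{w,j}+bQ^{l-1}\sum_{j=0}^{L-l}h_j .
\]
In Steps 3 to 5 we fix $x<w$ and write $A=A_{w,x}$ and $Z=Z_{w,x}$.

\medskip\noindent\emph{Step 3: bounding $A$ by a multiple of $\Phi$.} The Cayley--Hamilton theorem and \eqref{eq:schur} give, respectively,
\begin{equation}\label{eq:ch}
Q^n=-\sum_{l=1}^{w-1}\chi_{w-1,l}\,Q^{n-l},\qquad
\chi_{w-1,l}=-\sum_{i<w}\sum_{j=1}^l r_{i,j}\,\chi_{i-1,l-j}\quad(l\ge1).
\end{equation}
Thus $A=\sum_{i,j\le n}r_{i,j}H_{i,j}$ with short $H_{i,j}$. For $M_1=n^2M$, the polynomial
\[
M_1\Phi+A=\sum_{i,j\le n}\bigl(M(\Phi-r_{i,j})+r_{i,j}(M+H_{i,j})\bigr)
\]
is positive. Consequently
\begin{equation}\label{eq:A}
M_1\Phi+R_wA=M_1\Phi(1-R_w)+R_w(M_1\Phi+A)\quad\text{is positive.}
\end{equation}

\medskip\noindent\emph{Step 4: a late hit is inconsistent.} For $x'<w$, let $\sigma=\sum_{j<n}h_j(x')$ be the probability that the walk from $x'$ reaches \emph{hit} within $n$ steps. By \eqref{eq:ch},
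\[
h_n(x')=\sigma\sum_{x''<w}(Q^n)_{x'x''}\,c_{x''}-(1-\sigma)\sum_{l=1}^{w-1}\chi_{w-1,l}\,h_{n-l}(x').
\]
Consider the diagram that follows this walk for $n$ steps and records its final state and hitting time. Both $\sigma\cdot(Q^n)_{x'x''}$ and $(1-\sigma)\cdot h_{n-l}(x')$ are products of probabilities of disjoint sets of its sinks. By Lemma~\ref{lem:cov}, $h_n(x')=\sum_ip_iq_iH_i$ with short $H_i$. Therefore
\[
nM\eta_0-h_n(x')=\sum_i\bigl(M(\eta_0-p_iq_i)+p_iq_i(M-H_i)\bigr)
\]
is null. Now $Z=\sum_{x'}\lambda_{x'}h_n(x')$, where the $\lambda_{x'}=(Q^{2K-n})_{xx'}$ and $1-\sum_{x'}\lambda_{x'}$ are plain. It follows that $nM\eta_0-Z$ is null. Moreover, $Z=\sum_{x'}(Q^{2K})_{xx'}c_{x'}$ is plain and vanishes on Boolean points, so $Z$ is null too.

\medskip\noindent\emph{Step 5: a late hit is unlikely.} Let $V$ be the matrix with rows indexed by the states of $\hat Q$ and columns by $1,\dots,w-1$, with entry $0$ where the two indices are equal and $1$ elsewhere. Then $(\hat Q^lV)_{xx'}=1-(Q^l)_{xx'}$. The matrices $Y_l=\sum_{j<l}\hat Q^{\,l-j}VQ^j$ satisfy
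\[
Y_1=\hat QV,\qquad Y_{2l}=\hat Q^lY_l+Y_lQ^l .
\]
This recursion is linear with plain coefficients, so it is a branching program with $\kappa+2$ layers, and the entries of $Y_{2K}$ are positive. Since $(Y_{2K}c)_x=\sum_{x'}\sum_{j<2K}h_j(x')-2KZ$, the polynomial
\[
n-2KZ=(Y_{2K}c)_x+\sum_{x'<w}\Bigl(1-\sum_{j<2K}h_j(x')\Bigr)+(n-w+1)
\]
is positive. Let $M_2=nM+n$. By \eqref{eq:one} and Step 4,
\begin{equation}\label{eq:Z}
M_2\eta-Z=nM(\eta-u\eta_0)+u(nM\eta_0-Z)+\eta(n-2KZ)\quad\text{is null.}
\end{equation}

\medskip\noindent\emph{Step 6: removing the error.} By \eqref{eq:A}, \eqref{eq:Z} and rule~3,
\[
N_{w,x}:=M_1M_2\,\eta\Phi+R_wAZ=M_1\Phi\,(M_2\eta-Z)+(M_1\Phi+R_wA)\,Z
\]
is null. Choose $K$ as the least power of two that is at least $n^2M_1M_2$. By \eqref{eq:one} and \eqref{eq:err},
\[
P_T=u\Phi+\Bigl(2K-\binom n2M_1M_2\Bigr)\eta\Phi+\sum_{x<w}N_{w,x}.
\]
The first term is plain and the others are null. Hence $P_T$ is plain.
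\end{proof}

The matching lower bound uses the rectangle method of \citet{Bova16}.

\begin{theorem}[Loop Lower Bound]\label{th:lower}
For infinitely many $n$, some switch network with $n$ nodes has a loop theory of \DNNF\ size $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
There are $\varepsilon>0$ and infinitely many simple 3-regular bipartite graphs, with $N$ vertices on each side, in which every cut with at least a third of the vertices in each part has at least $\varepsilon N$ edges. Bipartite Ramanujan graphs are an example \citep{Marcus15}. Call the vertices of one side \emph{stations}, numbered cyclically, and the others \emph{relays}.

Each vertex becomes a main node followed by a \emph{selector}, which consists of two switches that together choose one of three destinations. If the main variable of station $i$ is false, its node leads to station $i+1$. If it is true, it leads through the selector to one of the three adjacent relays. A false relay leads to the exit. A true relay leads through its selector to station $i+1$, for one of its three neighbors $i$. The network has $n=6N$ nodes.

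Take a \DNNF\ for its loop theory. At the cost of a factor $O(n)$, make it binary and smooth, with all variables below the root. In a proof tree of a model, descend from the root, always to a child with the most main variables. We meet a node $g$ that mentions between one and two thirds of them. The models with a proof tree through $g$ form a \emph{rectangle}: combining the variables below $g$ from one such model with the remaining variables from another gives a model again. The models are thus covered by at most one rectangle per node, and each rectangle induces a cut with at least $\varepsilon N$ edges.

Mark each edge independently with probability $1/2$, and let $\mu$ be the matching of those marked edges that are adjacent to no other marked edge. An edge lies in $\mu$ with probability $1/32$. Each cut contains at least $\varepsilon N/13$ edges for which these events depend on disjoint sets of marks. By the Chernoff bound, there is $\theta>0$ such that $\mu$ has at least $\theta N$ edges in a given cut, except with probability $2^{-\theta N}$. If there are fewer than $2^{\theta N}$ rectangles, we can fix a $\mu$ that has this property for all their cuts.

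Fix all selectors so that for every $(i,j)\in\mu$, station $i$ selects relay $j$ and relay $j$ selects station $i+1$. For $U\subseteq\mu$, let $I_U$ make exactly those main variables true that belong to endpoints of $U$. Each $I_U$ has a cycle through all stations.

Suppose that a rectangle contains $I_U$ and $I_{U'}$, and that an edge $(i,j)\in U\setminus U'$ lies in its cut. Combining them gives a model in which station $i$ is true, relay $j$ is false, and all unmatched vertices are false. Every station then leads to the next station or to the exit, and station $i$ leads to the exit. As every cycle must contain a station, there is no cycle, a contradiction. So each rectangle fixes membership in $U$ for at least $\theta N$ edges and contains at most a fraction $2^{-\theta N}$ of the $I_U$. At least $2^{\theta N}$ rectangles are needed.
\end{proof}

This completes Table~\ref{tab}. By Theorem~\ref{th:exact}, the circuits of Theorems~\ref{th:sep} and~\ref{th:loop} are sound for both groups in its first column.

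\subsection{Discussion}\label{sec:disc}

We comment on exact \BDD s as a compilation target, on their relation to derivation counting, and on the limits of our results.

First, exactness of a \BDD\ can be verified. The polynomial $[B]$ agrees with $B$ on Boolean points, so $B$ is exact iff $[B]$ is multilinear. Its degree is at most $|B|$, so the identities $[B]=p_i[B]_{p_i=1}+q_i[B]_{p_i=0}$ can be tested at a random point in polynomial time. Exact \BDD s are closed under negation and conditioning, and the randomized equivalence test of \citet{Blum80} applies to them. Exact circuits also handle non-neutral tasks in which every $\alpha(v)\oplus\alpha(\neg v)$ is invertible: divide the labels by these sums and multiply the result by their product. The circuits of Theorem~\ref{th:loop} have intermediate values of exponential degree, so there the polynomial bound counts semiring operations and not bit operations.

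Second, \citet{Kimmig12} ask when a sum over models can be turned into a sum over derivations, in which variables may repeat. The encoding of network reliability by \citet{Baras10} achieves this by making the semiring operations more expensive. An exact \BDD\ is an acyclic path problem whose sum over paths equals the model count with the operations and the neutral labels unchanged. Theorem~\ref{th:char} answers the question for such encodings of padded theories.

Third, neither the certificate nor the padding can simply be dropped from Theorem~\ref{th:char}. If a short $W_T$ and a small \BDD\ always made $T$ certified, then $\mathrm{coNP}\subseteq\mathrm{MA}$. Indeed, giving each literal occurrence of a CNF its own variable yields two small \OBDD s with different orders, $T_1$ for the clauses and $T_2$ for the equality of copies. They share no model iff the CNF is unsatisfiable. In that case $T_1\vee T_2$ has a small \BDD\ and the short network polynomial $W_{T_1}+W_{T_2}$. A certificate for $P_{T_1}+P_{T_2}\equiv[C]$ can be checked by random evaluation, and it proves that there is no common model. The need for padding, or for some other structure, is illustrated by theories on which exact circuits gain nothing.

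\begin{theorem}[Fixed Cardinality]\label{th:slice}
If all models of $T$ have the same number of true variables, an exact \NNF\ of size $s$ yields an \sdDNNF\ of size $O(ns)$.
\end{theorem}
\begin{proof}
We use the lower envelope argument of \citet{Jerrum82}. Remove the nodes of value zero. By induction, the part of lowest degree in the value of each node has nonnegative coefficients. These parts are computed by replacing negative literals with $\top$ and keeping, at each disjunction, only the children whose lowest degree is minimal. The root now computes $\sum_{I\in\mathcal M(T)}\prod_{v_i\in I}p_i$. This polynomial is multilinear, so the circuit is decomposable. Conjoin each child of a disjunction with the negations of the variables that it lacks relative to its parent, and do the same for the root relative to all variables. The result evaluates to $W_T$ under indeterminate labels, and the proof of Theorem~\ref{th:six} applies.
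\end{proof}

For instance, the theory of the spanning arborescences of a complete directed graph, with one variable per arc, has a short network polynomial by the matrix-tree theorem. By Theorem~\ref{th:slice} and the exponential monotone lower bound of \citet{Jerrum82}, it has no exact \NNF\ of polynomial size.

\section{Conclusions and Future Work}\label{sec:fw}

We have shown that decomposability is not the limit of sound bottom-up evaluation. With neutral labels, deterministic circuits and even decision diagrams can be exponentially smaller than every \DNNF\ and still be sound in all commutative semirings. For padded theories, exact \BDD s have the power of certified algebraic branching programs, including subtraction. For loop theories, exact \dNNF s give an exponential saving without padding. The other six entries of the AMC classification are optimal up to a polynomial.

We have not characterized the unpadded theories with small exact circuits. The lineages of tractable queries on probabilistic databases are a natural next case. It also remains to reduce the large polynomial overhead of our constructions, and to find out whether a practical compiler can profit from adding unsatisfiable subcircuits.

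\begin{thebibliography}{99}

\bibitem[Arenas et~al.(2026)]{Arenas26}
M.~Arenas, O.~Broadrick, V.~Liew, and G.~Van~den Broeck. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

\bibitem[Baras and Theodorakopoulos(2010)]{Baras10}
J.~S. Baras and G.~Theodorakopoulos. \emph{Path Problems in Networks}. Morgan \& Claypool, 2010.

\bibitem[Blum et~al.(1980)]{Blum80}
M.~Blum, A.~K. Chandra, and M.~N. Wegman. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. \emph{Information Processing Letters}, 10(2), 1980.

\bibitem[Bova et~al.(2016)]{Bova16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.

\bibitem[Broadrick et~al.(2024)]{Broadrick24}
O.~Broadrick, H.~Zhang, and G.~Van~den Broeck. Polynomial semantics of tractable probabilistic circuits. In \emph{UAI}, 2024.

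\bibitem[Broadrick et~al.(2025)]{Broadrick25}
O.~Broadrick, S.~Agarwal, G.~Van~den Broeck, and M.~Bl\"aser. The limits of tractable marginalization. In \emph{ICML}, 2025.

\bibitem[Darwiche and Marquis(2002)]{Darwiche02}
A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research}, 17, 2002.

\bibitem[de~Colnet and Mengel(2021)]{deColnet21}
A.~de~Colnet and S.~Mengel. A compilation of succinctness results for arithmetic circuits. In \emph{KR}, 2021.

\bibitem[Deutch et~al.(2014)]{Deutch14}
D.~Deutch, T.~Milo, S.~Roy, and V.~Tannen. Circuits for Datalog provenance. In \emph{ICDT}, 2014.

\bibitem[Grochow and Pitassi(2018)]{Grochow18}
J.~A. Grochow and T.~Pitassi. Circuit complexity, proof complexity, and polynomial identity testing: The ideal proof system. \emph{Journal of the ACM}, 65(6), 2018.

\bibitem[Handelman(1988)]{Handelman88}
D.~Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. \emph{Pacific Journal of Mathematics}, 132(1), 1988.

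\bibitem[Hrube\v{s}(2020)]{Hrubes20}
P.~Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Computational Complexity}, 29, 2020.

\bibitem[Jerrum and Snir(1982)]{Jerrum82}
M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM}, 29(3), 1982.

\bibitem[Jukna(2022)]{Jukna22}
S.~Jukna. Notes on Boolean read-$k$ and multilinear circuits. arXiv:2207.08701, 2022.

\bibitem[Keane and O'Brien(1994)]{Keane94}
M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4(2), 1994.

\bibitem[Kimmig et~al.(2012)]{Kimmig12}
A.~Kimmig, G.~Van~den Broeck, and L.~De~Raedt. Algebraic model counting. arXiv:1211.4475, 2012. Journal version in \emph{Journal of Applied Logic}, 22, 2017.

\bibitem[Mahajan and Vinay(1997)]{Mahajan97}
M.~Mahajan and V.~Vinay. Determinant: Combinatorics, algorithms, and complexity. \emph{Chicago Journal of Theoretical Computer Science}, 1997.

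\bibitem[Marcus et~al.(2015)]{Marcus15}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics}, 182(1), 2015.

\bibitem[Martens and Medabalimi(2014)]{Martens14}
J.~Martens and V.~Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

\bibitem[Strassen(1973)]{Strassen73}
V.~Strassen. Vermeidung von Divisionen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 264, 1973.

\bibitem[Valiant(1980)]{Valiant80}
L.~G. Valiant. Negation can be exponentially powerful. \emph{Theoretical Computer Science}, 12, 1980.

\bibitem[von Neumann(1951)]{Neumann51}
J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12, 1951.

\bibitem[Wilson(1996)]{Wilson96}
D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

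\end{thebibliography}

\end{document}
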